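# Monthly Factors from Quarterly Data: Inferential Theory for Nonlinear Mixed-Frequency Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear factor model, a factor that loads only on quarterly series cannot be recovered month by month. We show that nonlinearity removes this obstacle. The quarterly panel loads on $d_y$ unknown smooth functions of $k$ monthly factors, averaged over $p$ months, and $k_o$ of the factors appear in no monthly series. Recovery of the monthly common component is impossible if $d_y<pk_o$, and possible for almost every nonlinearity if $d_y>pk_o$, with no model for the factor dynamics. With $N$ series, $T$ quarters and smoothness $\beta$, the local minimax rate is $N^{-1/2}+T^{-1/2}+T^{-\beta/k}$, and a constrained autoencoder attains it. For $\beta\ge k/2$, quarterly data therefore deliver the same rate as monthly data. For $\beta>k/2$ the estimator is asymptotically normal for all relative sizes of $N$ and $T$, and learning the nonlinearity adds nothing to its variance.

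*Keywords:* Mixed-frequency data, Nonlinear factor models, Temporal disaggregation, Transfer learning

## 1 Introduction

Many economic series are published quarterly, although the forces behind them move from month to month. Factor models fill in the missing months by borrowing factors from an auxiliary monthly panel. The target panel may also have factors of its own, the case emphasized by Duan, Pelger and Xiong (2024, Assumption G1) and Brini and Seregina (2026, Assumption B.3). In a linear model such a factor enters the data only through its quarterly average. No number of series or quarters then reveals its monthly values.

Brini and Seregina (2026) use a Transformer encoder to treat mixed frequencies and nonlinear signals together. Their inferential theory covers linear signals at a single frequency. They leave open a theory for the nonlinear mixed-frequency case.

We develop such a theory for a model patterned on their simulation design, and find that nonlinearity can undo temporal aggregation. If some series respond to a factor $f$ and others to $f^2$ and $f^3$, the quarterly totals give three power sums, which determine the three monthly values up to order. The difficulty is that the response functions are unknown. They must be learned from noisy aggregates, without a single monthly observation of the factor.

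We obtain three results. First, the identification threshold is a count: the static factors of the target panel should outnumber the unobserved monthly factor values in one aggregation window. Second, we find the exact rate at which the monthly common component can be estimated. Third, we prove a central limit theorem of the form given by Bai (2003), but for months in which the series is never observed.

The paper relates to three literatures. The first is mixed-frequency data. Chow and Lin (1971), Mariano and Murasawa (2003) and Ng and Scanlan (2023) interpolate with monthly indicators or a dynamic model. Andreou et al. (2019) estimate factors specific to the low-frequency panel at the low frequency. Anderson et al. (2016) and Mlikota (2026) identify high-frequency autoregressive parameters from coarse data, and Gong et al. (2017) use non-Gaussianity for this purpose. Our object is the realized monthly path, which such parameters do not determine.

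The second literature is nonlinear factor analysis (Yalcin and Amemiya, 2001). Feng (2026) and Shen and Xiu (2024) derive rates for local principal components and for autoencoders. They allow more general unit-level responses than we do, but recover the signal only at the frequency at which it is observed. Our term $T^{-\beta/k}$ corresponds to the noiseless rate of manifold estimation (Aamari and Levrard, 2019).

The third literature concerns sums of nonlinear components. For a *known* dictionary, Choi and Breiding (2026) prove generic uniqueness of the decomposition, and Butucea et al. (2022) give error bounds. The closest work on *unknown* components is Lachapelle et al. (2023). They identify additive decoders from exact reconstruction of a noiseless population by showing that a Jacobian is a block permutation, a step our proof shares. For $p$ blocks of size $k$ they need at least $pk(k+3)/2$ observed dimensions, against $pk+1$ here, and they give no rates or distribution theory. Nonuniqueness of additive representations goes back to Lie's double translation surfaces (see Little, 1983).

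Section 2 presents the model and estimator, Section 3 states the theory, and Section 4 concludes. Assumptions and proofs are in the Supplemental Appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $M^+$ for the pseudoinverse, $\operatorname{ran}M$ for the column space and $\nabla$ for the Jacobian. For a set $B$, $|B|$ is its Lebesgue measure, to which "a.e." also refers. An embedding is an injective $C^1$ map with injective Jacobian. Constants $c,C>0$ may change between lines.

## 2 Methodology

### 2.1 Model setup

Months are indexed by $t$ and quarters by $q$, with $r\ge2$ months per quarter. The factors $F_t\in\mathcal F=[0,1]^k$ have $k_s\ge0$ *shared* coordinates and $k_o\ge1$ *target-only* coordinates. The *window* of quarter $q$ is $\mathbf F_q=(F_{rq-p+1},\dots,F_{rq})$, where $p\ge r$. We observe

$$
Y_q=\Lambda_yH_q+e_{y,q},\qquad H_q=\sum_{j=1}^pw_j\,h(F_{rq-p+j}),\qquad X_t=\Lambda_x\,g(F_t)+e_{x,t}. \tag{2.1}
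$$

Here $Y_q\in\mathbb R^{N_y}$ and $X_t\in\mathbb R^{N_x}$. The weights $w_j>0$ are known and sum to one. The loadings and the maps $h:\mathcal F\to\mathbb R^{d_y}$ and $g:\mathcal F\to\mathbb R^{d_x}$ are unknown. Flow variables have $p=r$ and equal weights, and $p>r$ allows distributed lags. When $k_s=0$ there is no auxiliary panel and $g$ is omitted.

With $\lambda_i^\top$ the $i$th row of $\Lambda_y$, the object of interest is the **monthly common component**

$$
C_{it}=\lambda_i^\top h(F_t).
$$

Call $\theta=(h,g)$ *admissible* if it is an embedding of $\mathcal F$, and $g$ depends only on the shared coordinates and is an embedding of them. Thus the factors could be recovered, up to reparametrization, if both panels were monthly. A linear $g$ is allowed.

For vectors $b_j=(b_j^y,b_j^x)\in\mathbb R^{d_y+d_x}$ and windows $x\in\mathcal F^p$, define

$$
\mathsf A(b_1,\dots,b_p)=\Big(\sum_jw_jb_j^y,\ b_1^x,\dots,b_p^x\Big),\qquad
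S_\theta(x)=\mathsf A\big(\theta(x_1),\dots,\theta(x_p)\big),\qquad \mathcal M_\theta=S_\theta(\mathcal F^p).
$$

The vector $S_\theta(\mathbf F_q)$ collects the static factors of quarter $q$, which is what linear principal component analysis (PCA) recovers.

### 2.2 An autoencoder with an aggregation layer

Fix a quarter $q_0$ and a month $t=rq_0-p+j$ in its window. The training sample consists of the $T$ quarters whose windows are disjoint from that of $q_0$, together with their months. This drops a bounded number of quarters. Put $N=N_y$.

For $\beta>1$, let $\Theta_L$ be the set of admissible pairs with Hölder $C^\beta$ norm at most $L$ for which $\theta$ and $g$ have $L$-Lipschitz inverses. Here $g$ is viewed as a function of the shared coordinates. This set is compact in $C^1$.

**Step 1: principal components.** Let $\widehat\Lambda_y$ be $\sqrt{N_y}$ times the leading $d_y$ right singular vectors of the training panel $Y$, and set $\widehat H_q=\widehat\Lambda_y^\top Y_q/N_y$. Treat $X$ likewise. Stack $\widehat H_q$ and the $p$ monthly estimates of its window into $\widehat Z_q$.

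**Step 2: decoder.** With $\gamma=1/\log\min(N,T)$, define the empirical support

$$
\widehat{\mathcal M}=\big\{z:\ \|\widehat Z_q-z\|\le\gamma\text{ for at least }\gamma^{pk+1}T\text{ training quarters}\big\}.
$$

Obtain $\widehat\theta=(\widehat h,\widehat g)$ from the training sample by solving

$$
\min_{\psi\in\Theta_L,\ \mathcal M_\psi\subset\widehat{\mathcal M}}\ Q(\psi),\qquad Q(\psi)=\frac1T\sum_q\min_{x\in\mathcal F^p}\|\widehat Z_q-S_\psi(x)\|^2. \tag{2.2}
$$

The constraint keeps the decoder from generating signals far from all the data. Any feasible $\widehat\theta$ is allowed, and its *optimization error* is $Q(\widehat\theta)$ minus the minimum. If nothing is feasible, $\widehat\theta\in\Theta_L$ is arbitrary.

**Step 3: encoder.** Let $\widehat x$ minimize $\|\widehat Z_{q_0}-S_{\widehat\theta}(x)\|$, and report $\widehat C_{it}=\widehat\lambda_i^\top\widehat h(\widehat x_j)$.

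## 3 Inferential theory

### 3.1 Assumptions

Assumptions A.1–A.4 are stated in Appendix A. Assumption A.1 bounds the conditional density of each month's factors. It requires neither stationarity nor persistence, and it covers factors that are independent across months. Assumption A.2 allows errors with weak serial and cross-sectional correlation, and A.3 normalizes the loadings. Assumption A.4 requires smoothness, strong static factors and the identification property defined next.

### 3.2 Identification

For a $p$-tuple $\alpha$ of distinct indices, write $u_\alpha=(u_{\alpha_1},\dots,u_{\alpha_p})$, and define $b_\alpha$ likewise.

**Definition.** An admissible $\theta$ is *resolving* if it satisfies two conditions.

- **(R1)** Let $\tilde\theta$ be admissible with $\mathcal M_{\tilde\theta}=\mathcal M_\theta$. Then for a.e. $x$, the equality $S_{\tilde\theta}(\tilde x)=S_\theta(x)$ implies $\tilde\theta(\tilde x_j)=\theta(x_j)$ for all $j$.
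- **(R2)** $\nabla S_\theta$ is injective a.e. Moreover, for some $m\ge p$ and a.e. $(u_1,\dots,u_m)\in\mathcal F^m$, if $\mathsf A(b_\alpha)\in\operatorname{ran}\nabla S_\theta(u_\alpha)$ for all $\alpha$, then $b_\nu\in\operatorname{ran}\nabla\theta(u_\nu)$ for all $\nu$.

Condition (R1) is global identification: a rival model with the same quarterly signals assigns them the same monthly values. Condition (R2) is the matching rank condition: the only infinitesimal changes of $\theta$ that the factors can absorb are reparametrizations. Both concern the true pair only. The fitted decoder need not be resolving.

**Theorem 1 (Identification threshold).**

*(a) Suppose $d_y>pk_o$, and either $k_s\ge1$ or the weights are distinct. There is an integer $n_0$, depending only on the dimensions, with the following property. For every admissible $(h_0,g)$ and a.e. polynomial map $\mathsf P:\mathbb R^k\to\mathbb R^{d_y}$ of degree at most $n_0$, the pair $(h_0+\mathsf P,g)$ is resolving whenever it is admissible, as it is for all small $\mathsf P$.*

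*(b) Suppose $\theta$ is admissible, and either $d_y<pk_o$ or $h$ is affine. Let $p=r$ and let the $F_t$ be i.i.d. uniform. Then the monthly values $h(F_t)$ in a window cannot all be estimated consistently, even if $\theta$, the loadings and the errors are known.*

Apart from the boundary case $d_y=pk_o$, not knowing the nonlinearity does not move the threshold. For quarterly flows with one shared and one target-only factor, four static factors suffice.

**Remark 1 (What the auxiliary panel transfers).** The monthly panel lowers the threshold from $pk$ to $pk_o$. It also dates the recovered values. With equal weights, $p=r$ and no monthly panel, permuting the months of a quarter leaves the data unchanged. One shared factor removes this ambiguity for all the target-only factors.

**Remark 2 (The exceptional set is not empty).** Take $p=2$, equal weights, $g(f)=f_1$ and $h(f)=f_2\varphi(f_1)$, where $\varphi(s)=(1,s,s^2)$. Given $\theta$, a.e. window is determined by its signal. Yet (R2) fails for $b=(\varphi'(f_1),0)$, because $\varphi'(s)+\varphi'(s')=2(\varphi(s)-\varphi(s'))/(s-s')$. Unique decomposition with a known dictionary therefore does not imply the conditions above.

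### 3.3 Consistency and the optimal rate

Let

$$
v=N^{-1/2}+T^{-1/2},\qquad \delta=v+T^{-\beta/k}.
$$

Assumption A.4 lets the true pair be any sequence $\theta_n\in\Theta_L$ that converges to a resolving $\theta$. The next result is therefore a local minimax statement.

**Theorem 2 (Rate for the monthly common component).**

*(a) Under A.1–A.4, if the optimization error is $O_P(\delta^2)$, then $\widehat C_{it}-C_{it}=O_P(\delta)$.*

*(b) Let $p=r$, let the factors be i.i.d. uniform and the errors i.i.d. standard normal. Let the limit $\theta$ in A.4 lie in $\Theta_{L'}$ for some $L'<L$. There is $c>0$ such that, for every estimator $\widetilde C_{it}$, some sequence $\theta_n\to\theta$ in $\Theta_L$ and some loadings satisfying A.3 give*

$$
\liminf_n\ \mathbb P\big(|\widetilde C_{it}-C_{it}|>c\delta\big)\ge c.
$$

If $Y$ were observed monthly, PCA would attain the rate $v$. Aggregation thus costs nothing in rate, whatever the ratio $N/T$, exactly when $\beta\ge k/2$. The exponent involves $k$, although the quarterly signals fill a set of dimension $pk$. The main step is Lemma B.4, which bounds monthly errors by a constant multiple of quarterly reconstruction errors.

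**Remark 3 (Linear filters are inconsistent).** Let $p=r$ and let the factors be i.i.d. Write $h^\circ_l$ for the residual from the linear projection of $h$ on $(1,g)$ in month $l$ of the window. These residuals are uncorrelated with one another and with the monthly factors $g$. The best linear predictor of $h^\circ_j$ from the noiseless data is therefore $(w_j/\|w\|^2)\sum_lw_lh^\circ_l$. Hence every fixed linear filter of the two panels has mean squared error at least

$$
(1-w_j^2/\|w\|^2)\operatorname{Var}(\lambda_i^\top h_j^\circ).
$$

For quarterly flows this is two thirds of the residual variance. The bound covers Kalman smoothers with fixed parameters and fixed attention operators followed by a linear readout.

### 3.4 Asymptotic normality

Let $\varepsilon_q$ stack $\Lambda_y^\top e_{y,q}/N_y$ and the $p$ vectors $\Lambda_x^\top e_{x,s}/N_x$ for the months $s$ in window $q$. At the limit $\theta$, set

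$$
J(x)=\nabla S_\theta(x),\qquad \Pi_j(x)=\nabla h(x_j)\,[J(x)^+]_j,
$$

where $[\cdot]_j$ selects the $j$th block of $k$ rows. Let $H$ be the $T\times d_y$ matrix of training values $H_q$, and let $e_i$ collect the training errors of unit $i$. Define

$$
\Delta_F=\lambda_i^\top\Pi_j(\mathbf F_{q_0})\,\varepsilon_{q_0},\qquad
\Delta_\Lambda=h(F_t)^\top(H^\top H)^{-1}H^\top e_i.
$$

Let $\sigma_{it}^2$ be the variance of $\Delta_F+\Delta_\Lambda$ conditional on all factors.

**Theorem 3 (Asymptotic distribution of the monthly common component).** *Assume A.1–A.4, $\beta>k/2$, and optimization error $o_P(v^2)$. The following hold with no restriction on $N/T$.*

*(a) $\widehat C_{it}-C_{it}=\Delta_F+\Delta_\Lambda+o_P(v)$.*

*(b) If $v/\sigma_{it}=O_P(1)$, then $(\widehat C_{it}-C_{it})/\sigma_{it}\xrightarrow{d}\mathcal N(0,1)$.*

*(c) Suppose also that the errors are uncorrelated, with variances $\sigma_y^2$ and $\sigma_x^2$. Then*

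$$
\sigma_{it}^2=\lambda_i^\top\Pi_j\operatorname{diag}\!\Big(\frac{\sigma_y^2}{N_y}I_{d_y},\frac{\sigma_x^2}{N_x}I_{pd_x}\Big)\Pi_j^\top\lambda_i+\sigma_y^2\,h(F_t)^\top(H^\top H)^{-1}h(F_t),
$$

*and (b) remains valid when $\widehat\theta,\widehat x,\widehat\lambda_i,\widehat H$ and the mean squared PCA residuals are plugged in.*

The factor term dominates when $N/T\to0$, and the loading term dominates when $T/N\to0$. In the setting of (c), the condition in (b) holds if $\lambda_i^\top\nabla h(F_t)$ and $h(F_t)$ are bounded away from zero in probability.

**Comparison with classical PCA and Target PCA.** The expansion has the same two terms as Theorem 3 of Bai (2003) and Theorem 3 of Brini and Seregina (2026). Here $\Delta_F$ is the first-order error of least squares with $\theta$ and all loadings known, and $\Delta_\Lambda$ is the error of least squares with $\theta$ and all factors known. No term reflects the nonparametric estimation of $\theta$, and no undersmoothing is needed.

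Rescaling $X$ plays the role of the weight in Duan et al. (2024). With independent Gaussian errors and a scale such that $\sigma_x^2/N_x=\sigma_y^2/N_y$, the information matrix of the window is $(N_y/\sigma_y^2)J^\top J$. The variance of $\Delta_F$ then equals the corresponding Cramér–Rao bound.

## 4 Conclusions and discussion

In a nonlinear factor model, the cross section of a quarterly panel records what happened within the quarter. Above the threshold $d_y=pk_o$ this information can generically be extracted without knowing the nonlinearity. With enough smoothness it supports standard confidence intervals at the monthly frequency.

The results have limits. Problem (2.2) is nonconvex, and we do not prove that any particular algorithm, including Transformer training, reaches the required optimization error. The dimensions and aggregation weights are taken as known, and the factors have compact support. The variance is large when the nonlinearity is weak or when two months of a window have similar factors, so the practical gain is an empirical question. At $d_y=pk_o$ condition (R2) always fails, and we leave that case open.

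# Supplemental Appendix

## A Assumptions

The sample is indexed by $n$, with $N,T\to\infty$. The dimensions, weights, $\beta$, $L$ and all constants below are fixed.

**A.1 (Factors).** The conditional density of each $F_t$, given the factors of all other months, lies in $[c_0,1/c_0]$ on $\mathcal F$. This holds, for example, for Markov chains whose initial and transition densities are bounded above and away from zero.

**A.2 (Errors).** The vector of all errors equals $\Gamma\xi$. The entries of $\xi$ are independent of one another and of the factors. They have mean zero and variance one, and are uniformly sub-Gaussian. The matrix $\Gamma$ is deterministic, with bounded absolute row and column sums.

**A.3 (Loadings).** The loadings are deterministic with uniformly bounded rows, $\Lambda_y^\top\Lambda_y=N_yI$, $\Lambda_x^\top\Lambda_x=N_xI$, and $N_x\asymp N_y$.

**A.4 (Nonlinearity).** The true pair $\theta_n=(h_n,g_n)\in\Theta_L$ converges uniformly to a resolving $\theta=(h,g)$. The matrices $\int_{\mathcal F}hh^\top$ and $\int_{\mathcal F}gg^\top$ are positive definite.

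Letting the pair depend on $n$ absorbs the normalization in A.3. By compactness, the convergence in A.4 holds in $C^1$.

## B Proofs

### B.1 Proof of Theorem 1

We use polynomial perturbations as in Sauer et al. (1991) and Barański et al. (2020). The comparison of relations with points in (G2) below is in the spirit of the inequalities for generic functions in Zilber (2002).

Under the hypotheses of part (a), set $\ell=p(2d_y+pk_s)+1$. Let $m_0$ be the number of $k_o$-dimensional subspaces of $\mathbb F_2^{d_y}$, where $\mathbb F_2$ is the field with two elements. Polynomials of degree $2K-1$ match arbitrary values and gradients at $K$ distinct points. Take $n_0=2K-1$ with $K=\max\{p\ell^2,(p+1)m_0\}$.

Write $h=h_0+\mathsf P$ and $\bar h(x)=\sum_jw_jh(x_j)$. Let $B(u)$ be the $d_y\times k_o$ Jacobian of $h$ in the target-only coordinates.

**Lemma B.1.** *Let $M(y)$ and $b(y)$ be locally Lipschitz on a set $\mathcal Y\subset\mathbb R^e$, and let $M(y)$ have full row rank $R>e$. For a.e. vector $\pi$, no $y\in\mathcal Y$ solves $M(y)\pi=b(y)$.*

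*Proof.* Locally in $y$, solve for $R$ coordinates of $\pi$ in terms of $y$ and the other coordinates. The exceptional vectors lie in countably many Lipschitz images of subsets of a space of dimension $\dim\pi-R+e<\dim\pi$. ∎

**Lemma B.2.** *For a.e. $\mathsf P$ the following hold.*

- **(G1)** *A.e. window $x$ is* regular: *it is interior, $\nabla S_\theta(x)$ is injective, and no other window has the same image.*
- **(G2)** *There is no array of windows $(y^{\mu\nu})_{\mu,\nu\le\ell}$ whose entries take at least $\ell^2$ distinct values in $\mathcal F$, have at most $p\ell$ distinct shared parts, and satisfy*
$$
\bar h(y^{\mu\nu})-\bar h(y^{\mu1})-\bar h(y^{1\nu})+\bar h(y^{11})=0\quad\text{for all }\mu,\nu. \tag{B.1}
$$
- **(G3)** *Let $a$ be a quotient of two ratios of weights. For a.e. $(u,u')$, if $y,y'$ have the same shared parts as $u,u'$ and $h(y)-h(y')=a(h(u)-h(u'))$, then $(y,y')=(u,u')$.*

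*Proof.* (G1). Fix $x$ with distinct entries, and with distinct shared parts if $k_s\ge1$. A window $y\ne x$ with the same image has the same shared parts, so it has $pk_o$ free coordinates. The measure $\sum_jw_j(\delta_{y_j}-\delta_{x_j})$ is nonzero. Otherwise $y$ would be a permutation of $x$ preserving weights and shared parts, and only the identity does so. Thus $\bar h(y)=\bar h(x)$ imposes $d_y>pk_o$ independent conditions on $\mathsf P$, and Lemma B.1 applies.

The Jacobian is injective when $[B(x_1),\dots,B(x_p)]$ has full column rank. This holds for a.e. $\mathsf P$, since that matrix is a surjective affine function of $\mathsf P$. The exceptional pairs $(\mathsf P,x)$ form a $\sigma$-compact set, so Fubini's theorem gives (G1).

(G3). Argue in the same way with $u\ne u'$ fixed. The measure $\delta_y-\delta_{y'}-a\delta_u+a\delta_{u'}$ is nonzero for $(y,y')\ne(u,u')$, and there are $2k_o<d_y$ free coordinates.

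(G2). Fix one of the finitely many patterns of coincidences among entries and among shared parts, with $n_1\ge\ell^2$ distinct points. It has at most $n_1k_o+p\ell k_s$ parameters. Each window defines a weight vector $\omega^{\mu\nu}\in\mathbb R^{n_1}$ with at most $p$ nonzero entries. Their supports cover all coordinates, so they span at least $n_1/p$ dimensions.

The vectors $\omega^{\mu\nu}-\omega^{\mu1}-\omega^{1\nu}+\omega^{11}$ therefore span at least $n_1/p-2\ell$ dimensions. So (B.1) imposes at least $(n_1/p-2\ell)d_y$ independent conditions on $\mathsf P$. Since $d_y\ge pk_o+1$,

$$
(n_1/p-2\ell)d_y-n_1k_o-p\ell k_s\ \ge\ n_1/p-\ell(2d_y+pk_s)\ >\ 0,
$$

and Lemma B.1 applies. ∎

**Lemma B.3.** *Let $d_y>pk_o$. For a.e. family of real $d_y\times k_o$ matrices $(B_{j\nu})_{j\le p,\,\nu\le m_0}$ the following holds. If*

$$
\sum_jb_{j\alpha_j}\in\sum_j\operatorname{ran}B_{j\alpha_j}\quad\text{for all }\alpha\in\{1,\dots,m_0\}^p,
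$$

*then there are vectors $c_j$ with $\sum_jc_j=0$ and $b_{j\nu}\in c_j+\operatorname{ran}B_{j\nu}$ for all $j,\nu$.*

*Proof.* List the $k_o$-dimensional subspaces $V_\nu$ of $\mathbb F_2^{d_y}$. Let $\mathcal E$ contain the tuples $\alpha$ for which $V_{\alpha_1},\dots,V_{\alpha_p}$ are independent. Over any field, consider the linear system in $(b,s)$,

$$
\sum_jb_{j\alpha_j}=\sum_jB_{j\alpha_j}s_{j\alpha},\qquad\alpha\in\mathcal E. \tag{B.2}
$$

It has the *trivial* solutions $b_{j\nu}=c_j+B_{j\nu}\tau_{j\nu}$ and $s_{j\alpha}=\tau_{j\alpha_j}$, with $\sum_jc_j=0$. Every pair $(j,\nu)$ occurs in some $\alpha\in\mathcal E$, so these form a space of dimension $(p-1)d_y+pm_0k_o$.

Work first over $\mathbb F_2$, with $B_{j\nu}$ a basis matrix of $V_\nu$, and take any solution. Let $\phi\ne0$ be a linear functional vanishing on $V_\nu$ and $V_{\nu'}$. These subspaces have a common complement in $\ker\phi$, of dimension $d_y-1-k_o\ge(p-1)k_o$. Place $V_\nu$ or $V_{\nu'}$ in position $j$, and fill the other positions with independent subspaces of that complement. Applying $\phi$ to the two equations (B.2) gives $\phi(b_{j\nu})=\phi(b_{j\nu'})$. Call this common value $f_j(\phi)$, and set $f_j(0)=0$. The same equations give $\sum_jf_j(\phi)=0$.

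Any two functionals vanish on a common $V_\nu$, because $d_y-2\ge k_o$. Hence $f_j$ is linear, so $f_j(\phi)=\phi(c_j)$ with $\sum_jc_j=0$. Every functional vanishing on $V_\nu$ then vanishes on $b_{j\nu}-c_j$, so $b_{j\nu}-c_j\in V_\nu$. Independence determines $s$, and the solution is trivial.

Thus some minor of (B.2), of order equal to the number of unknowns minus the trivial dimension, is nonzero modulo 2 at this choice. It is therefore a nonzero integer polynomial in the entries of the $B_{j\nu}$. Off its real zero set, all real solutions are trivial. ∎

**Proof of part (a), condition (R2).** Injectivity follows from (G1). Take $m=(p+1)m_0$ points, divided into $p+1$ groups of size $m_0$. By interpolation and Fubini's theorem, for a.e. $\mathsf P$ and a.e. choice of points, Lemma B.3 applies to the matrices $B(u_\nu)$ under every assignment of distinct groups to positions. Likewise, any two of their ranges intersect only at zero.

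The hypothesis of (R2) gives $b_\nu^x\in\operatorname{ran}\nabla g(u_\nu)$. Subtracting vectors in $\operatorname{ran}\nabla\theta(u_\nu)$ affects neither hypothesis nor conclusion, so assume $b_\nu^x=0$. The hypothesis then reads $\sum_jw_jb^y_{\alpha_j}\in\sum_j\operatorname{ran}B(u_{\alpha_j})$.

By Lemma B.3, the affine spaces $b_\nu^y+\operatorname{ran}B(u_\nu)$ within a group $G$ share a point $c_G$, which is unique. Also $\sum_jw_jc_{G_j}=0$ for every assignment. Replacing one group by the unused group shows that all $c_G$ are equal, and so they vanish. Hence $b_\nu\in\operatorname{ran}\nabla\theta(u_\nu)$.

**Proof of part (a), condition (R1).** Let $\tilde\theta=(\tilde h,\tilde g)$ be admissible with $\mathcal M_{\tilde\theta}=\mathcal M_\theta$. Call $\tilde x$ *good* if it is interior, $\nabla S_{\tilde\theta}(\tilde x)$ is injective, and $S_{\tilde\theta}(\tilde x)=S_\theta(x)$ for a regular $x$.

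By the area formula (Evans and Gariepy, 2015, Section 3.3), the image of a set of windows under a $C^1$ map is null for $pk$-dimensional Hausdorff measure exactly when the Jacobian is noninjective a.e. on that set. Together with (G1), this has two consequences:

1. A.e. $\tilde x$ with injective Jacobian is good.
2. For a.e. $x$, every solution of $S_{\tilde\theta}(\tilde x)=S_\theta(x)$ is good.

*Step 1: months do not mix.* Let $\tilde x$ be good, with regular partner $x$. By compactness and regularity, near $S_\theta(x)$ the set $\mathcal M_\theta$ is the embedded image of a neighborhood of $x$. So on a product of small cubes around $\tilde x$ there is a $C^1$ diffeomorphism $z$ with $S_\theta\circ z=S_{\tilde\theta}$. The shared part of $z_l$ depends only on $\tilde x_l$, because $g(z_l)=\tilde g(\tilde x_l)$.

Suppose that, at some point, $z_l$ has nonzero derivatives with respect to two different months. Move these months along suitable directions by amounts $\sigma$ and $\tau$. Some linear functional of $z_l$ is then strictly monotone in each of $\sigma$ and $\tau$ near zero. It takes $\ell^2$ distinct values on a.e. small grid $(\sigma_\mu,\tau_\nu)$. The images of the grid under $z$ satisfy (B.1), because $\bar h\circ z=\sum_jw_j\tilde h(\tilde x_j)$ is additive. They have at most $p\ell$ shared parts, which contradicts (G2).

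Since $\nabla z$ is invertible and continuous, $z_l=\zeta_l(\tilde x_{\pi(l)})$ for a fixed permutation $\pi$. If $k_s\ge1$, then $\pi$ is the identity, since $\tilde g$ is nowhere locally constant. Separating variables gives

$$
h\circ\zeta_l=\frac{w_{\pi(l)}}{w_l}\,\tilde h+c_l,\qquad g\circ\zeta_l=\tilde g,\qquad\sum_lw_lc_l=0. \tag{B.3}
$$

*Step 2: the local matches agree.* A *chart* on an open subset of $\mathcal F$ is a triple $(\zeta,a,c)$ with $h\circ\zeta=a\tilde h+c$ and $g\circ\zeta=\tilde g$. Here $\zeta$ is a diffeomorphism onto an open set, $a$ is a ratio of weights, and $c$ is a constant vector.

For two charts on the same set, apply (G3) to the pairs $(\zeta(u),\zeta(u'))$. This shows that the maps $\zeta$ agree a.e., hence everywhere. The constants agree as well, because $\tilde h$ is nowhere locally constant. So $\zeta$, $a$ and $c$ are well defined on the open set $\mathcal U$ of points that have a chart, and $a$ and $c$ are locally constant.

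*Step 3: scale and location.* For $\tilde x\in\mathcal U^p$, the matrix $\nabla S_{\tilde\theta}(\tilde x)$ is injective whenever $\nabla S_\theta(\zeta(\tilde x_1),\dots,\zeta(\tilde x_p))$ is. Indeed, a kernel vector $(s_j)$ of the first gives the kernel vector $(\nabla\zeta(\tilde x_j)s_j/a(\tilde x_j))$ of the second. By (G1) and consequence 1, a.e. $\tilde x\in\mathcal U^p$ is good. Then (B.3) gives

$$
\prod_ja(\tilde x_j)=1,\qquad\sum_jw_j\,c(\tilde x_j)/a(\tilde x_j)=0\qquad\text{a.e. on }\mathcal U^p.
$$

By Fubini's theorem $a$ is a.e. constant, so $a=1$. In the same way $c=0$. Both hold throughout $\mathcal U$ by local constancy.

At every good $\tilde x$ we now have $\tilde\theta(\tilde x_j)=\theta(\zeta(\tilde x_j))$. Regularity of its partner $x$ forces $\zeta(\tilde x_j)=x_j$. Consequence 2 gives (R1).

**Proof of part (b).** By independence, $S_\theta(\mathbf F_q)$ contains all available information about $\mathbf F_q$. Consistency would make each $\theta(F_t)$ in the window, and hence $\mathbf F_q$, a.s. a function of $S_\theta(\mathbf F_q)$. So $S_\theta$ would be injective on a set of full measure.

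In both stated cases $\operatorname{rank}\nabla S_\theta<pk$ everywhere. On an open set where the rank is maximal, the constant rank theorem gives $C^1$ coordinates in which $S_\theta$ ignores one coordinate. By Fubini's theorem it cannot be injective on a set of full measure. ∎

### B.2 From quarterly fit to monthly recovery

Fix any sequence $\eta_n\to0$. Let $\Theta_n$ contain the $\psi=(h_\psi,g_\psi)\in\Theta_L$ for which $\mathcal M_\psi$ is within Hausdorff distance $\eta_n$ of $\mathcal M_{\theta_n}$. For $\psi\in\Theta_L$, let $z(x)=z_\psi(x)$ be a measurable minimizer of $\|S_{\theta_n}(x)-S_\psi(\cdot)\|$. Set

$$
\rho_\psi(x)=S_{\theta_n}(x)-S_\psi(z(x)),\qquad D_\psi=\|\rho_\psi\|,\qquad P^\perp=I-JJ^+.
$$

Write $\Pi_j^\psi$ for $\Pi_j$ computed from $\psi$.

**Lemma B.4 (Stability).** *Assume A.4.*

*(a) For each $\eta>0$ there is $K$ such that, for large $n$, all $\psi\in\Theta_n$ and all $s>0$,*

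$$
\big|\{x:\max_j\|\psi(z_j(x))-\theta_n(x_j)\|>Ks\}\big|\le\eta+m^p\,\big|\{D_\psi>s\}\big|.
$$

*(b) There are $\tau_n\to0$ and, for each $\psi\in\Theta_n$, a set $\mathcal B_\psi$ with $|\mathcal B_\psi|\le\tau_n$ and the following property. If $x\notin\mathcal B_\psi$, $\|\varepsilon\|\le\eta_n$ and $\widehat x$ minimizes $\|S_{\theta_n}(x)+\varepsilon-S_\psi(\cdot)\|$, then*

$$
h_\psi(\widehat x_j)-h_\psi(z_j(x))=\Pi_j(x)\varepsilon+R_1,\qquad
S_{\theta_n}(x)+\varepsilon-S_\psi(\widehat x)=\rho_\psi(x)+P^\perp(x)\varepsilon+R_2,
$$

*with $\|R_1\|+\|R_2\|\le\tau_n(\|\varepsilon\|+D_\psi(x))$. Moreover $\|\Pi_j^\psi(\widehat x)-\Pi_j(x)\|\le\tau_n$.*

*Proof.* If either claim failed, it would fail along a subsequence $\psi_n\in\Theta_n$ that converges in $C^1$ to some $\psi\in\Theta_L$. It therefore suffices to treat such sequences.

The limit has $\mathcal M_\psi=\mathcal M_\theta$. By (R1) and closedness, $\theta(\mathcal F)\subset\psi(\mathcal F)$. The map $\zeta=\psi^{-1}\circ\theta$ is bi-Lipschitz and sends interior points to interior points. On the interior it is $C^1$, and $\nabla\theta(u)=\nabla\psi(\zeta(u))\nabla\zeta(u)$ with $\nabla\zeta(u)$ invertible.

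Apply $\zeta$ to windows entry by entry. For a.e. $x$, (R1) makes $\zeta(x)$ the only preimage of $S_\theta(x)$ under $S_\psi$. The matrix $J_\psi(x)=\nabla S_\psi(\zeta(x))$ equals $J(x)$ times an invertible block-diagonal matrix. So it is a.e. injective, has the same range as $J(x)$, and satisfies $\Pi_j^\psi(\zeta(x))=\Pi_j(x)$. By compactness, $z(x)$ and $\widehat x$ converge to $\zeta(x)$, uniformly over $\|\varepsilon\|\le\eta_n$.

(a) Draw $u_1,\dots,u_m$ independently and uniformly. Let $\zeta_n(u)$ minimize $\|\theta_n(u)-\psi_n(\cdot)\|$, so that $\zeta_n(u)\to\zeta(u)$. Put

$$
b_\nu=\theta_n(u_\nu)-\psi_n(\zeta_n(u_\nu)),\qquad s_\alpha=z(u_\alpha)-\zeta_n(u_\alpha).
$$

For large $n$, the first-order condition and the fundamental theorem of calculus give

$$
\nabla\psi_n(\zeta_n(u_\nu))^\top b_\nu=0,\qquad\mathsf A(b_\alpha)-\bar J_\alpha s_\alpha=\rho_{\psi_n}(u_\alpha),
$$

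where $\bar J_\alpha\to J_\psi(u_\alpha)$ is an average Jacobian along a segment.

The limit of this linear system in $(b,s)$ is a.s. injective. With zero right side, (R2) places $b_\nu$ in $\operatorname{ran}\nabla\theta(u_\nu)$, while the first equation makes it orthogonal to that space. So $b=0$, and then $s=0$.

Hence $\|(b,s)\|\le K(u)\max_\alpha D_{\psi_n}(u_\alpha)$ for all large $n$, with $K(u)$ a.s. finite. For $\alpha=(1,\dots,p)$ and $x=u_\alpha$, we have $\|\psi_n(z_j(x))-\theta_n(x_j)\|\le\|b_j\|+C\|s_\alpha\|$. Each $u_\alpha$ is uniform, so a union bound over $\alpha$ gives (a).

(b) For a.e. $x$ and large $n$, both minimizers are interior. Thus

$$
\nabla S_{\psi_n}(z)^\top\rho=0,\qquad\nabla S_{\psi_n}(\widehat x)^\top\big(\rho+\varepsilon-\bar J(\widehat x-z)\big)=0,
$$

where $\rho=\rho_{\psi_n}(x)$ and $\bar J$ is an average Jacobian. All three Jacobians tend to $J_\psi(x)$. It follows that

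$$
\widehat x-z=J_\psi(x)^+\varepsilon+o(\|\varepsilon\|+\|\rho\|),
$$

uniformly over $\|\varepsilon\|\le\eta_n$. Substitution gives both expansions, and continuity gives the convergence of $\Pi_j^{\psi_n}(\widehat x)$. Convergence a.e. implies convergence in measure, which supplies $\tau_n$ and $\mathcal B_\psi$. ∎

### B.3 Principal components and sampling

Let $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ denote the empirical $L^2$ norm and inner product over training quarters. Orthogonal rotations of the two sets of principal components preserve $\Theta_L$, the optimization error and $\widehat C_{it}$. We may therefore rotate so that $\widehat\Lambda^\top\Lambda$ is symmetric positive semidefinite in each panel. The rotations depend on the data only through the training sample. Put $\widehat\varepsilon_q=\widehat Z_q-S_{\theta_n}(\mathbf F_q)$.

The next lemma is a version of the expansions in Bai (2003).

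**Lemma B.5.** *Under A.1–A.4, each of $\|\widehat\varepsilon-\varepsilon\|_T$, $\ \widehat\varepsilon_{q_0}-\varepsilon_{q_0}$ and $\widehat\lambda_i-\lambda_i-(H^\top H)^{-1}H^\top e_i$ is $O_P(v^2)$.*

*Proof.* We treat $Y=H\Lambda^\top+e$; the argument for $X$ is the same. By A.1 and the chain rule, a window has conditional density in $[c_0^p,c_0^{-p}]$ given any months outside it. Split the quarters into $p$ classes modulo $p$. Within a class the windows are disjoint. The conditional mean of $H_qH_q^\top$, given the earlier windows of its class, is at least $c_0^p\|w\|^2\int h_nh_n^\top$. The law of large numbers for bounded martingale differences gives $H^\top H\succeq cTI$ with probability tending to one.

By A.2, $\|\Gamma\|\le C$, so linear forms in the errors are sub-Gaussian. A net argument yields $\|e\|=O_P(\sqrt N+\sqrt T)=O_P(v\sqrt{NT})$. Wedin's $\sin\Theta$ theorem gives $\|\widehat\Lambda-\Lambda\|=O_P(v\sqrt N)$. By symmetry,

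$$
\widehat\Lambda^\top\Lambda/N-I=-(\widehat\Lambda-\Lambda)^\top(\widehat\Lambda-\Lambda)/(2N)=O_P(v^2).
$$

So $\Delta=\widehat H-H$ equals $e\Lambda/N$ plus a matrix of norm $O_P(v^2\sqrt T)$. This is the first claim.

Conditional on the factors, the entries of $H^\top e\Lambda$, $e_i^\top e\Lambda$ and $H^\top e\,e_{y,q_0}$ have means $O(N+T)$ and variances $O(NT)$. The means are controlled by the bounded row sums of $\Gamma\Gamma^\top$. For the two quadratic forms, the variance bound follows from $\operatorname{Var}(\xi^\top M\xi)\le C\|M\|_F^2$. All three are therefore $O_P(NTv^2)$. It follows that $\Delta^\top\widehat H/T$ and $\Delta^\top e_i/T$ are $O_P(v^2)$.

The PCA identity $\widehat\Lambda=Y^\top\widehat H(\widehat H^\top\widehat H)^{-1}$ gives

$$
\widehat\Lambda-\Lambda=\big(e^\top H+e^\top\Delta-\Lambda\Delta^\top\widehat H\big)(\widehat H^\top\widehat H)^{-1}.
$$

Its $i$th row gives the third claim. Multiplying by $e_{y,q_0}^\top/N$ gives $O_P(v^2)$, because $\|e_{y,q_0}\|\,\|e\|\,\|\Delta\|=O_P(NTv^2)$. This proves the second claim. ∎

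Let $n(B)$ count the training windows in a set $B$. Within each class, this count lies stochastically between binomial variables with success probabilities $c_0^p|B|$ and $\min(1,c_0^{-p}|B|)$. Chernoff's bounds give constants $c_1,C_1$ such that

$$
\mathbb P\{n(B)\le c_1T|B|\}\le e^{-c_1T|B|},\qquad\mathbb P\{n(B)\ge\tau T\}\le pe^{-c_1\tau T}\ \text{ for }\tau\ge C_1|B|. \tag{B.4}
$$

We also use the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1). In the metric $\sup_x\|S_\psi(x)-S_{\psi'}(x)\|$, every subset of $\Theta_L$ has an $s$-net of log-cardinality at most $Cs^{-k/\beta}$. The distance from any point to $\mathcal M_\psi$ is 1-Lipschitz in this metric.

**Lemma B.6.** *For each $\kappa>0$ there is $M$ such that, for any deterministic $s_n\ge MT^{-\beta/k}$, the following holds with probability tending to one. Every $\psi\in\Theta_L$ with $|\{D_\psi>3s_n\}|>\kappa$ has $D_\psi(\mathbf F_q)>s_n$ in at least $c_1\kappa T$ training quarters.*

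*Proof.* For large $M$, an $s_n$-net has log-cardinality at most $c_1\kappa T/2$. Apply (B.4) and a union bound to those sets $\{D_{\psi'}>2s_n\}$, with $\psi'$ in the net, whose measure exceeds $\kappa$. If $\psi'$ is the net point nearest to $\psi$, then

$$
\{D_\psi>3s_n\}\subset\{D_{\psi'}>2s_n\}\subset\{D_\psi>s_n\}.\qquad∎
$$

### B.4 Proof of Theorem 2

**Part (a).** Lemma B.5 gives $\|\widehat\varepsilon\|_T=O_P(v)$. So the number of quarters with $\|\widehat\varepsilon_q\|>\gamma/2$ is $O_P(Tv^2/\gamma^2)=o_P(\gamma^{pk+1}T)$. Partition $\mathcal F^p$ into cubes of side of order $\gamma$, on each of which $S_{\theta_n}$ varies by at most $\gamma/2$. By (B.4), with probability tending to one each cube contains at least $c\gamma^{pk}T$ training windows.

Hence, with probability tending to one, $\widehat{\mathcal M}$ contains $\mathcal M_{\theta_n}$ and lies within $2\gamma$ of it. The true pair is then feasible, and $Q(\theta_n)\le\|\widehat\varepsilon\|_T^2$. Therefore

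$$
\|D_{\widehat\theta}\|_T\le Q(\widehat\theta)^{1/2}+\|\widehat\varepsilon\|_T=O_P(\delta). \tag{B.5}
$$

Let $U$ be a uniform window independent of everything else. Apply Lemma B.6 with $s_n=M\delta$. If $|\{D_{\widehat\theta}>3M\delta\}|>\kappa$, then $\|D_{\widehat\theta}\|_T^2\ge c_1\kappa M^2\delta^2$, which by (B.5) has arbitrarily small probability for large $M$. So $D_{\widehat\theta}(U)=O_P(\delta)$.

The functions $D_\psi$ are uniformly Lipschitz in $x$, and hence $\sup_xD_{\widehat\theta}(x)\to0$ in probability. Together with the support constraint, this places $\widehat\theta$ in $\Theta_n$ with probability tending to one, for some deterministic $\eta_n\to0$. We take $\eta_n\ge\sqrt v$.

Given the errors and the factors outside window $q_0$, the decoder is fixed and $\mathbf F_{q_0}$ has density at most $c_0^{-p}$. Bounds in probability at $U$ therefore transfer to $\mathbf F_{q_0}$. Apply both parts of Lemma B.4, with $\varepsilon=\widehat\varepsilon_{q_0}$. For any deterministic $s_n$ this gives

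$$
D_{\widehat\theta}(U)=O_P(s_n)\ \Longrightarrow\ \widehat h(\widehat x_j)-h_n(F_t)=\Pi_j(\mathbf F_{q_0})\varepsilon_{q_0}+O_P(s_n)+o_P(v). \tag{B.6}
$$

The fixed function $\Pi_j$ is finite a.e., so $\Pi_j(\mathbf F_{q_0})=O_P(1)$. Take $s_n=\delta$ and use $\widehat\lambda_i-\lambda_i=O_P(v)$.

**Part (b).** We give one construction for each term of $\delta$, and at each $n$ use the one for the largest term. Choose a unit vector $\lambda$ with $\lambda^\top h$ nonconstant. For large $N$, any two rows of norm at most 2 can be completed to loadings satisfying A.3. Take $\lambda_i=\lambda$ unless stated otherwise, and let $a>0$ be a small constant. We use the fact that the two error probabilities of any test sum to at least $1/2$ when the Kullback–Leibler divergence is at most $1/2$.

*The term $T^{-1/2}$.* Give units $i$ and $i'$ the loadings $\lambda$ and $(1+aT^{-1/2})\lambda$, in either order. Conditional on the factors, the divergence between the two models is at most $Ca^2$. Their targets differ by $aT^{-1/2}|\lambda^\top h(F_t)|$, which exceeds $cT^{-1/2}$ with fixed positive probability.

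*The term $N^{-1/2}$.* On some interior ball, a directional derivative of $\lambda^\top h$ is bounded away from zero. Reveal all other factors. Compare $F_t=u$ with its translate by $aN^{-1/2}$ in that direction. The divergence is at most $Ca^2$, and the targets differ by at least $cN^{-1/2}$. Integrate the two-point bound over $u$ in a smaller concentric ball.

*The term $T^{-\beta/k}$.* Divide $\mathcal F$ into $M^k$ equal cubes, where $M=\lceil(4r(T+1))^{1/k}\rceil$. Let $\chi_\nu$ be rescaled copies of one smooth bump, each supported inside cube $\nu$ and equal to one on its central half-cube. Draw $\omega_\nu$ independently and uniformly from $[-1,1]$, and set

$$
h_\omega=h+aM^{-\beta}\lambda\sum_\nu\omega_\nu\chi_\nu.
$$

The perturbation has $C^\beta$ norm at most $Ca$ and $C^1$ norm $o(1)$. So $(h_\omega,g)\in\Theta_L$ for large $n$, and it converges to $\theta$ uniformly in $\omega$.

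Let $t'$ be another month of the same quarter, in position $j'$. With probability at least $4^{-k-1}$, the points $F_t$ and $F_{t'}$ lie in the central parts of two different cubes $\nu$ and $\nu'$ that contain no other factor value. On this event, reveal all factors, all errors and all other coefficients.

The data then depend on $(\omega_\nu,\omega_{\nu'})$ only through $w_j\omega_\nu+w_{j'}\omega_{\nu'}$, whereas $C_{it}=\lambda^\top h(F_t)+aM^{-\beta}\omega_\nu$. Given that weighted sum, $\omega_\nu$ is uniform on an interval. The length of this interval is a.s. positive, and its law does not depend on $n$. Every estimator therefore errs by at least $cM^{-\beta}$ with fixed positive probability under the prior, and hence for some $\omega$. ∎

### B.5 Proof of Theorem 3

Here $T^{-\beta/k}=o(v)$ and $\delta\asymp v$. The main task is to improve the bound on $D_{\widehat\theta}(U)$ to $o_P(v)$.

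By A.2, $\mathbb E\|\varepsilon_q\|^4\le Cv^4$. The Cauchy–Schwarz inequality gives

$$
\|\varepsilon1_{I'}\|_T=o_P(v)\quad\text{for every random set }I'\text{ of }o_P(T)\text{ quarters}. \tag{B.7}
$$

Since $v^{-k/\beta}=o(T)$, the set $\Theta_n$ has a deterministic net $\mathcal N$ of radius $o(v)$ and log-cardinality $o(T)$. Include $\theta_n$ in it. By (B.4) and a union bound,

$$
\max_{\psi\in\mathcal N}n(\mathcal B_\psi)=o_P(T). \tag{B.8}
$$

Given the factors, $\langle\rho_\psi,P^\perp\varepsilon\rangle_T$ is sub-Gaussian with variance proxy $C\|\rho_\psi\|_T^2/(NT)$. A second union bound yields

$$
|\langle\rho_\psi,P^\perp\varepsilon\rangle_T|\le o_P(v)\,\|\rho_\psi\|_T\quad\text{uniformly in }\psi\in\mathcal N. \tag{B.9}
$$

Let $\psi$ be the net point nearest to $\widehat\theta$. By (B.5), $\|\rho_\psi\|_T=O_P(v)$. Let $I$ contain the quarters with $\mathbf F_q\notin\mathcal B_\psi\cup\mathcal B_{\theta_n}$ and $\|\varepsilon_q\|\le\eta_n$. By (B.8) and Markov's inequality, its complement has size $o_P(T)$.

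Write $f_\psi(q)$ for the distance from $S_{\theta_n}(\mathbf F_q)+\varepsilon_q$ to $\mathcal M_\psi$. Lemma B.5 and the bound on the optimization error give

$$
\|f_\psi\|_T\le\|f_{\theta_n}\|_T+o_P(v).
$$

On $I$, apply Lemma B.4(b) to both sides, noting that $\rho_{\theta_n}=0$. Off $I$, use $f_\psi\ge0$, $f_{\theta_n}(q)\le\|\varepsilon_q\|$ and (B.7). We obtain

$$
\|(\rho_\psi+P^\perp\varepsilon)1_I\|_T\le\|P^\perp\varepsilon\,1_I\|_T+o_P(v).
$$

Square this inequality. The cross term is $o_P(v^2)$ by (B.9) and (B.7), so $\|\rho_\psi1_I\|_T=o_P(v)$.

Thus, for each fixed $\eta>0$, only $o_P(T)$ quarters have $D_{\widehat\theta}(\mathbf F_q)>\eta v$. Lemma B.6 applies with $s_n=\eta v$ and every $\kappa>0$, and it gives $D_{\widehat\theta}(U)=o_P(v)$. Implication (B.6) therefore applies with some $s_n=o(v)$. Combining it with the loading expansion in Lemma B.5 proves (a).

Given the factors, $\Delta_F+\Delta_\Lambda$ is a linear form in the errors whose largest coefficient is $O_P(N^{-1}+T^{-1})$. The column sums of $\Gamma$ are bounded, so the same holds for its coefficients on $\xi$. These are $O_P(v^2)=o_P(\sigma_{it})$. The Berry–Esseen inequality, applied conditionally, proves (b).

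For (c), the two terms involve disjoint sets of errors, which gives the variance formula. Lemma B.4(b) shows that $\Pi_j^{\widehat\theta}(\widehat x)$ is consistent. Lemma B.5 and its proof, together with (B.6), give consistency of $\widehat\lambda_i$, $\widehat h(\widehat x_j)$ and $\widehat H^\top\widehat H/T$. The PCA residuals differ from the errors by $O_P(v)$ in root mean square, so the residual variances are consistent too. The plug-in variance is invariant to the rotations of Section B.3 and differs from $\sigma_{it}^2$ by $o_P(v^2)$. Slutsky's theorem completes the proof. ∎
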